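\documentclass{amsart}
\usepackage[textheight=8.5in,margin=1.4in]{geometry}
\usepackage{amsmath,amsfonts}
\usepackage{algorithmic,algorithm}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Fast Flexible LSQR in Floating Point Arithmetic]{Fast Flexible LSQR and Flexible CGLS in Floating Point Arithmetic: Backward Error Bounds and a Stabilized Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flexible Krylov subspace methods regularize large inverse problems by changing the preconditioner in every step. Miku\v{s}ov\'a and Hn\v{e}tynkov\'a proved that their Fast Flexible LSQR (FaFLSQR) is equivalent to Flexible CGLS (FCGLS) in exact arithmetic. We extend this theorem to floating point arithmetic with unit roundoff $\eps$, assuming normwise accurate products with the matrix and the preconditioners. Let $\gamma$ bound the secant of the acute angle between each basis vector and its preconditioned image, and let $\eta$ be the smallest value of the two LSQR stopping quantities during $k$ steps. If $\eps\gamma^{k+1}\eta^{-4}$ is small, the directions computed by FaFLSQR are exactly those of FCGLS for one problem whose data are perturbed by this relative amount, up to a polynomial factor in the dimensions. The condition number of the matrix does not enter, and the base $\gamma$ is optimal in the rounding error model. We then derive a stabilized variant with the same number of matrix-vector products and stored bases, but costlier orthogonalization. Unless it breaks down, it reproduces FCGLS for one nearby problem with errors of order $\eps$, for arbitrary preconditioners and with no dependence on $\gamma$ or $\eta$.
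\end{abstract}

\maketitle

\section{Introduction}
We consider a linear inverse problem
\begin{equation}\label{problem}
Ax\approx b,\qquad A\in\R^{m\times n},\quad 0\neq b\in\R^m,
\end{equation}
with noisy data $b$ and a large matrix $A$ accessible through matrix-vector products. The singular values of $A$ may decay to the level of the machine precision. A rounding error analysis for \eqref{problem} should therefore avoid the condition number of $A$.

The standard solvers LSQR \cite{LSQR} and CGLS \cite{HS} can promote sparsity or nonnegativity when the preconditioner is allowed to depend on the iteration. This leads to Flexible CGLS (FCGLS) of Gazzola and Wiaux \cite{GW} and Flexible LSQR (FLSQR) of Chung and Gazzola \cite{CG}; see \cite{BGR} for recent sketched variants. Miku\v{s}ov\'a and Hn\v{e}tynkov\'a \cite{MH} removed one of the two long orthogonalizations of FLSQR and obtained Fast Flexible LSQR (FaFLSQR). Their main result \cite[Theorem 3]{MH} says that, in exact arithmetic and for symmetric positive definite preconditioners, each basis vector of FaFLSQR is a multiple of the corresponding preconditioned gradient of FCGLS. The two methods then have the same iterates. The behavior in floating point arithmetic is studied in \cite{MH} by experiments.

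Without flexibility, finite precision computations have been related to exact ones for a perturbed problem by Greenbaum \cite{Gre} for conjugate gradients, and by Barlow \cite{Bar} for the Golub--Kahan process with one-sided reorthogonalization; see \cite{Dau} for recent work on LSQR. For flexible GMRES there are bounds on the backward error of the final approximation \cite{ADGP,CD}, which involve the preconditioned basis or the preconditioner. The conditioning of the basis also governs the analysis of $s$-step GMRES \cite{CM}. We know of no earlier result identifying a computed flexible Golub--Kahan process with an exact one.

{\em Key contribution:}
We prove floating point versions of \cite[Theorem 3]{MH}, in the rounding error model of section~\ref{model}. Below, $\eps$ is the unit roundoff and polynomial factors in the dimensions are omitted.
\begin{itemize}
\item After $k$ steps, the basis computed by the unmodified FaFLSQR is exactly the basis of FCGLS for data with the relative perturbation $\eps\gamma^{k+1}\eta^{-4}$, provided this number is small (Theorem~\ref{ThmMain}). The residuals agree to the same order. Here $\eta$ measures the distance from convergence. For positive definite preconditioners with condition number at most $\kappa$, we have $\gamma\le(\kappa+1)/(2\sqrt\kappa)$ up to rounding. The case $\eps=0$ is the theorem of \cite{MH}.
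\item For every $\kappa>1$, this base of the exponential cannot be lowered within the model (Theorem~\ref{ThmSharp}). In IEEE double precision, a well conditioned system of order $64$ forces an error above $1.5\%$ whenever the solution is formed from the FaFLSQR basis and a coefficient vector (Proposition~\ref{PropDouble}).
\item A stabilized FaFLSQR, which needs more work for orthogonalization, reproduces FCGLS for one nearby problem with errors of order $\eps$ (Theorem~\ref{ThmStable}). This holds for any number $k<m$ of steps without breakdown, for every matrix and for all preconditioners.
\end{itemize}

Section 2 recalls the methods and fixes the model. Section 3 analyzes FaFLSQR, and section 4 derives and analyzes the stabilized variant. Section 5 gives the double precision example and section 6 concludes. Two auxiliary proofs are in the appendix. We take $x_0=0$; otherwise $b$ is replaced by the initial residual. Norms are Euclidean, $e_j$ is the $j$th coordinate vector, and $X_j$ consists of the first $j$ columns of a basis or Hessenberg matrix $X$.

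\section{Flexible preconditioning of CGLS and LSQR}
We write $P_j\in\R^{n\times n}$ for the matrix applied in step $j$, denoted by $M_j^{-1}$ in \cite{MH}. It need not be symmetric or definite. If it depends on earlier iterates, $P_j$ is the matrix actually used in the computation.

FCGLS starts from $r_0=b$. In step $j$ it forms the gradient $s_{j-1}=A^Tr_{j-1}$, orthogonalizes $AP_js_{j-1}$ against the earlier vectors of this form, and projects the result out of the residual. It performs $k$ steps when $AP_1s_0,\dots,AP_ks_{k-1}$ are linearly independent. Then
\begin{equation}\label{fcgls}
r_j\ \text{ is the shortest vector }b-Ax\text{ with }x\in\spn\{P_1s_0,\dots,P_js_{j-1}\}.
\end{equation}
In particular, $s_j$ is orthogonal to this subspace.

FaFLSQR is given in Algorithm~\ref{AlgFa}, with modified Gram--Schmidt orthogonalization as in the implementation of \cite{MH}. After $k$ steps it has produced $U=[u_1,\dots,u_{k+1}]$, $Z=[z_1,\dots,z_k]$ and an upper Hessenberg matrix $N\in\R^{(k+1)\times k}$. We denote by $R_j$ the leading $j\times j$ block of the triangular factor $R$.

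\begin{algorithm}[ht]
\caption{Fast Flexible LSQR \cite{MH}}\label{AlgFa}
\begin{algorithmic}[1]
\STATE $\beta_1=\norm b$, $u_1=b/\beta_1$, $v_0=0$
\FOR{$j=1,2,\dots$}
\STATE $v_j=A^Tu_j-\beta_jv_{j-1}$, \ $z_j=P_jv_j$
\STATE $\alpha_j=(z_j^Tv_j)^{1/2}$, \ $v_j=v_j/\alpha_j$, \ $z_j=z_j/\alpha_j$
\STATE $a=Az_j$; \ for $i=1,\dots,j$: \ $N_{ij}=u_i^Ta$, \ $a=a-N_{ij}u_i$
\STATE $N_{j+1,j}=\beta_{j+1}=\norm a$, \ $u_{j+1}=a/\beta_{j+1}$
\STATE update the Givens QR factorization of $[N_j,\beta_1e_1]$, giving $R_j$ and $f_j$
\STATE $d_j=(z_j-\sum_{i<j}R_{ij}d_i)/R_{jj}$, \ $x_j=x_{j-1}+f_jd_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{A characterization of FCGLS}
Given pairs $(c_j,\sigma_j)$ with $c_j^2+\sigma_j^2=1$, $j=1,\dots,k$, define vectors in $\R^{k+1}$ by
\begin{equation}\label{tw}
t_1=e_1,\qquad t_{j+1}=\sigma_jt_j-c_je_{j+1},\qquad w_j=c_jt_j+\sigma_je_{j+1}.
\end{equation}
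Then $w_1,\dots,w_j,t_{j+1}$ is an orthonormal basis of $\spn\{e_1,\dots,e_{j+1}\}$, and $e_1^Tt_{j+1}=\sigma_1\cdots\sigma_j$. We call an upper Hessenberg matrix $H\in\R^{(k+1)\times k}$ \emph{compatible} if $t_{j+1}^THe_j=0$ for all $j$. In that case $He_j\in\spn\{w_1,\dots,w_j\}$, so $t_i^THe_j=0$ whenever $i>j$. If $H$ also has rank $k$, the range of $H_j$ is $\spn\{w_1,\dots,w_j\}$.

\begin{lemma}\label{LemChar}
Let $AX=UH$, where $U$ has orthonormal columns and $H$ is compatible and of rank $k$. Let $b=\beta u_1$ and $\beta\sigma_1\cdots\sigma_{k-1}\ne0$. Suppose that, for each $j\le k$, the vectors $P_iA^TUt_i$, $i\le j$, span the range of $X_j$. Then FCGLS performs $k$ steps, and
\[
r_j=\beta\sigma_1\cdots\sigma_j\,Ut_{j+1},\qquad j=0,\dots,k.
\]
\end{lemma}
\begin{proof}
The formula holds for $j=0$. If it holds up to $j-1$, the subspace in \eqref{fcgls} is the range of $X_j$. Its image under $A$ is $\spn\{Uw_1,\dots,Uw_j\}$ and has dimension $j$. The component of $b=\beta Ue_1$ orthogonal to this image is $\beta(e_1^Tt_{j+1})Ut_{j+1}$.
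\end{proof}

To perturb the preconditioners we use the following fact. For $v\neq0$ and any $a$, a multiple of a reflector gives
\begin{equation}\label{symm}
S=S^T,\qquad Sv=a,\qquad \norm S=\norm a/\norm v.
\end{equation}

\subsection{Rounding error model}\label{model}
Each scalar operation has a relative error at most $\eps$, and there is no overflow or underflow. A product $Ma$ with $M\in\{A,A^T,P_j\}$ is computed with an error at most $p_*(m,n)\eps\norm M\norm a$, where $p_*\geq1$ is a fixed polynomial. This covers explicitly stored matrices and, in particular, diagonal preconditioners.

The symbol $O(\xi)$ denotes a scalar, vector or matrix of norm at most $\xi$ times a polynomial in $m,n,k$. The polynomial is independent of all other data. The error relations are homogeneous in $A$, so we take $\norm A=1$ in the proofs of upper bounds. The vectors and coefficients of an algorithm are always the computed ones. For perturbed data, $\tilde r_j$ and $\tilde s_j$ are the residuals and gradients of exact FCGLS.

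\section{Fast Flexible LSQR in floating point arithmetic}
Let Algorithm~\ref{AlgFa} perform $k$ steps with all $\alpha_j,\beta_{j+1}>0$. Two parameters describe the run. The first is a number $\gamma\ge1$ such that
\begin{equation}\label{angle}
0<\norm{z_j}\norm{v_j}\le\gamma\,z_j^Tv_j,\qquad j=1,\dots,k.
\end{equation}
If the $P_j$ are symmetric positive definite with condition number at most $\kappa$, the Kantorovich inequality gives \eqref{angle} with $\gamma=(\kappa+1)/(2\sqrt\kappa)$; see \cite{KL}. For small $\eps\kappa^{3/2}$, rounding changes this value by a factor $1+O(\eps\kappa^{3/2})$.

For the second parameter, evaluate the rotations of LSQR exactly from the computed coefficients:
\[
\rho_1=\alpha_1,\qquad (c_j,\sigma_j)=\frac{(\rho_j,\beta_{j+1})}{(\rho_j^2+\beta_{j+1}^2)^{1/2}},\qquad \rho_{j+1}=-c_j\alpha_{j+1}.
\]
They define the vectors \eqref{tw}. Put $g_j=\rho_jv_j$ and
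\begin{equation}\label{eta}
\eta=\min\Big\{\sigma_1\cdots\sigma_k,\ \min_{j\le k}\norm{g_j}/\norm A\Big\}\in(0,1].
\end{equation}
In exact arithmetic the numbers in \eqref{eta} are $\norm{r_k}/\norm b$ and $\norm{A^Tr_{j-1}}/(\norm A\norm{r_{j-1}})$, the usual stopping quantities of LSQR \cite{LSQR}. The lemmas on the computed run assume that
\begin{equation}\label{small}
\eps\gamma^{k+1}\eta^{-4}\le1/p_0(m,n,k)
\end{equation}
for a sufficiently large polynomial $p_0$. The polynomials hidden in $O(\cdot)$ do not depend on $p_0$.

\subsection{Local errors of the recurrence}
Let $C$ be the strictly upper triangular part of $U^TU$, and let $\chi_j=\norm{C_j}$ be the norm of its first $j$ columns. Thus $\chi_1=0$ and $\chi_j$ is nondecreasing.

\begin{lemma}\label{LemLocal}
For $i,j\le k$,
\begin{gather}
Az_j=UNe_j+O(\eps\norm{z_j}),\quad Ne_j=O(\norm{z_j}),\quad CNe_j=O(\eps\norm{z_j}),\label{loc1}\\
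v_j^Tz_j=1+O(\eps\gamma),\qquad g_j=A^TUt_j+O(\eps\gamma),\label{loc2}\\
g_i^Tz_j=t_i^TNe_j+O\big((\eps\gamma+\chi_i)\norm{z_j}\big),\label{loc3}\\
\xi_j:=\rho_j-t_j^TNe_j=O\big((\eps\gamma+\chi_j)\norm{z_j}\big).\label{loc4}
\end{gather}
\end{lemma}
\begin{proof}
Relations \eqref{loc1} go back to Bj\"orck \cite{Bjo}. We have $\norm{u_i}=1+O(\eps)$. Let $a^{(i)}$ be the vector $a$ after the $i$th projection in line 5. Each projection increases the norm by at most a factor $1+O(\eps)$, so $a^{(i)}$ and the coefficients are $O(\norm{z_j})$. Moreover,
\[
u_i^Ta^{(i)}=O(\eps\norm{z_j})\quad(1\le i\le j),\qquad
a^{(i)}=\sum_{l>i}N_{lj}u_l+O(\eps\norm{z_j})\quad(0\le i\le j).
\]
The case $i=0$ is the first relation in \eqref{loc1}. Combining the two formulas for $i\ge1$ gives the third.

Line 4 yields $v_j^Tz_j=1+O(\eps\norm{z_j}\norm{v_j})$. With \eqref{angle}, this gives $v_j^Tz_j=1+O(\eps\gamma)$ and $\norm{z_j}\norm{v_j}\le2\gamma$. Hence $\beta_{j+1}\norm{v_j}=O(\gamma)$, and
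\[
\alpha_{j+1}v_{j+1}=A^Tu_{j+1}-\beta_{j+1}v_j+O(\eps\gamma).
\]
Multiply by $-c_j$ and use $c_j\beta_{j+1}=\sigma_j\rho_j$ to obtain $g_{j+1}=\sigma_jg_j-c_jA^Tu_{j+1}+O(\eps\gamma)$. Since $g_1=A^Tu_1+O(\eps)$ and $\abs{\sigma_j}\le1$, comparison with \eqref{tw} proves \eqref{loc2}.

Next, $g_i^Tz_j=t_i^TU^TUNe_j+O(\eps\gamma\norm{z_j})$ and $U^TU=I+C+C^T+O(\eps)$. The term with $C$ is bounded by \eqref{loc1}, and the term with $C^T$ by $\norm{Ct_i}\le\chi_i$. This is \eqref{loc3}. Finally, $g_j=O(1)$ implies $\rho_j=O(\norm{z_j})$. So $g_j^Tz_j=\rho_j+O(\eps\gamma\norm{z_j})$, and \eqref{loc4} follows from \eqref{loc3}.
\end{proof}

We correct $N$ column by column,
\begin{equation}\label{Ntilde}
\tilde Ne_j=Ne_j+\xi_jt_j.
\end{equation}
Then $t_j^T\tilde Ne_j=\rho_j$ and $t_{j+1}^T\tilde Ne_j=\sigma_j\rho_j-c_j\beta_{j+1}=0$. Thus $\tilde N$ is compatible. It has rank $k$ because its subdiagonal is positive.

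\subsection{Orthogonality properties}
The next lemma limits how fast the basis can become ill conditioned. It adapts the determinant estimate of \cite{GEJ} and is proved in the appendix.

\begin{lemma}\label{LemDet}
Let $K\in\R^{l\times l}$ be upper triangular. Suppose that $\abs{K_{jj}}\ge(1-\frac1{2l})/\gamma$ for all $j$, and that there are unit vectors $a_i,a'_j$ with $\abs{K_{ij}-a_i^Ta'_j}\le l^{-2}$ for all $i,j$. Then $\norm{e_j^TK^{-1}}\le15\gamma^{l-j+1}$.
\end{lemma}

As for GMRES \cite{PRS}, the loss of orthogonality can be related to convergence. Here we also need to record how the estimates depend on the column index. An error made in step $j$ will have the size $\eps\gamma^j$ and be amplified by $\gamma^{k-j+1}$, which avoids a factor $\gamma^{2k}$.

\begin{lemma}\label{LemOrth}
For $l=1,\dots,k$ we have $\chi_{l+1}=O(\eps\gamma^l\eta^{-2})$, and $\tilde N_l$ has a left inverse $Y^{(l)}$ with
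\begin{equation}\label{rows}
\norm{z_j}\,\norm{e_j^TY^{(l)}}=O(\gamma^{l-j+1}\eta^{-1}),\qquad j\le l.
\end{equation}
\end{lemma}
\begin{proof}
We show by induction that $\chi_j\le B\eps\gamma^{j-1}\eta^{-2}$, with a polynomial $B\geq1$ chosen below. This holds for $j=1$. Assume it for $j\le l$.

Let $T=[t_1,\dots,t_l]$. The matrix $T^T\tilde N_l$ is upper triangular with diagonal $\rho_j$. Divide its $i$th row by $\norm{g_i}\geq\eta$ and its $j$th column by $\norm{z_j}$, and call the result $K$. By \eqref{angle} and Lemma~\ref{LemLocal},
\[
K_{ij}=\frac{g_i^Tz_j}{\norm{g_i}\norm{z_j}}+O\Big(\frac{\eps\gamma+\chi_l}{\eta}\Big),\qquad
\abs{K_{jj}}=\frac1{\norm{v_j}\norm{z_j}}\ge\frac{1-O(\eps\gamma)}{\gamma}.
\]
The induction hypothesis and \eqref{small} allow us to apply Lemma~\ref{LemDet}. Hence $Y^{(l)}=(T^T\tilde N_l)^{-1}T^T$ satisfies \eqref{rows}, with a constant independent of $B$.

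Take a unit vector $a\in\spn\{e_1,\dots,e_{l+1}\}$ and put
\[
a'=a-\frac{t_{l+1}^Ta}{\sigma_1\cdots\sigma_l}\,e_1.
\]
Then $\norm{a'}\le2/\eta$ and $a'\perp t_{l+1}$, so $a'$ is in the range of $\tilde N_l$. Since $Ce_1=0$, we get $Ca=C\tilde N_lY^{(l)}a'$. The $j$th column of $C\tilde N_l$ is $CNe_j+\xi_jCt_j$. Thus \eqref{loc1}, \eqref{loc4} and \eqref{rows} give, with a polynomial $p_1\ge1$ independent of $B$,
\begin{align*}
\chi_{l+1}&\le p_1\eta^{-2}\sum_{j=1}^l\big(\eps+(\eps\gamma+\chi_j)\chi_j\big)\gamma^{l-j+1}\\
&\le kp_1\,\eps\gamma^l\eta^{-2}\big(1+2B^2\eps\gamma^k\eta^{-4}\big).
\end{align*}
Choose $B=2kp_1$. For $p_0\ge2B^2$ the last bracket is at most $2$, which closes the induction.
\end{proof}

\subsection{Equivalence with FCGLS}
\begin{theorem}\label{ThmMain}
There is a polynomial $p$ with the following property. Let Algorithm~\ref{AlgFa} perform $k$ steps with all $\alpha_j,\beta_{j+1}>0$, let $\gamma$ and $\eta$ be as in \eqref{angle} and \eqref{eta}, and suppose that
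\[
\delta:=p(m,n,k)\,\eps\,\gamma^{k+1}\eta^{-4}<1.
\]
Then there are matrices
\[
\tilde A=(I+E)A,\quad\norm E\le\delta,\qquad
\tilde P_j=P_j+S_j,\quad S_j=S_j^T,\quad\norm{S_j}\le\delta\norm{P_j},
\]
for which exact FCGLS with the right-hand side $b$ performs $k$ steps. For $j=1,\dots,k$ and some scalars $\pi_j\ne0$,
\begin{gather}
z_j=\pi_j\tilde P_j\tilde s_{j-1},\qquad\norm{v_j-\pi_j\tilde s_{j-1}}\le\delta\norm{v_j},\label{main1}\\
\norm{(b-Ax_j)-\tilde r_j}\le\delta\norm b.\label{main2}
\end{gather}
\end{theorem}
\begin{proof}
Take $p\ge p_0$, so that \eqref{small} holds. By Lemma~\ref{LemOrth}, the first $j+1$ columns of $[b/\norm b,u_2,\dots,u_{k+1}]$ have the Gram matrix $I+O(\eps\gamma^j\eta^{-2})$. Its Cholesky factor has the same form. Exact orthonormalization therefore gives a matrix $\bar U$ with
\[
\bar U^T\bar U=I,\qquad b=\norm b\,\bar u_1,\qquad \bar U_{j+1}=U_{j+1}+O(\eps\gamma^j\eta^{-2}).
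\]
Put $F=\bar U\tilde N-AZ$ and $Y=Y^{(k)}$. From \eqref{loc1}, \eqref{loc4} and Lemma~\ref{LemOrth},
\begin{equation}\label{Fcols}
Fe_j=O(\eps\gamma^j\eta^{-2}\norm{z_j}),\qquad
FY=\sum_j(Fe_j)(e_j^TY)=O(\eps\gamma^{k+1}\eta^{-3}).
\end{equation}
Since $Y\tilde N=I$, we have $AZ=(I-FY\bar U^T)\bar U\tilde N$. Define $I+E=(I-FY\bar U^T)^{-1}$. Then
\[
\tilde AZ=\bar U\tilde N,\qquad E=O(\eps\gamma^{k+1}\eta^{-3}).
\]

Let $\tilde v_j=\tilde A^T\bar Ut_j/\rho_j$. By \eqref{loc2}, $\rho_j\tilde v_j=g_j+O(\eps\gamma^{k+1}\eta^{-3})$. As $\norm{g_j}\ge\eta$,
\[
\tilde v_j=v_j+O(\eps\gamma^{k+1}\eta^{-4}\norm{v_j}).
\]
Also $z_j=P_jv_j+O(\eps\norm{P_j}\norm{v_j})$. So \eqref{symm} provides a symmetric $S_j$ of the required size with $\tilde P_j\tilde v_j=z_j$. Lemma~\ref{LemChar} now applies with $X=Z$ and gives
\[
\tilde s_{j-1}=\norm b\,\sigma_1\cdots\sigma_{j-1}\rho_j\,\tilde v_j.
\]
This proves \eqref{main1}. The bound \eqref{main2} requires an analysis of lines 7 and 8, which is given in the appendix.
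\end{proof}

\begin{remark}
For $\eps=0$ we recover \cite[Theorem 3]{MH}, with positive definiteness weakened to $z_j^Tv_j>0$. Since $\tilde s_{j-1}\perp z_i$ for $i<j$, we also get $\abs{v_j^Tz_i}\le\delta\norm{v_j}\norm{z_i}$, which extends \cite[Theorem 1]{MH}. The perturbation of $A$ is multiplicative. It preserves the null space and changes every singular value, however small, by a relative amount at most $\delta$. If $P_j$ is symmetric positive definite with condition number below $1/\delta$, then $\tilde P_j$ is symmetric positive definite too.
\end{remark}

\subsection{Sharpness of the growth rate}
Our examples rest on one observation. Suppose that
\begin{equation}\label{family}
b=e_1,\qquad Ae_j=\alpha e_j+\beta e_{j+1},\qquad P_je_j\in e_j+\spn\{e_1,\dots,e_{j-1}\},
\end{equation}
with $\alpha,\beta>0$. By induction, Algorithm~\ref{AlgFa} in exact arithmetic gives $u_j=v_j=e_j$, $z_j=P_je_j$, $\alpha_j=\alpha$ and $\beta_{j+1}=\beta$. We choose the $P_j$ so that $Z$ has an exponentially growing inverse, in the manner of Kahan's triangular matrices \cite{Kah}. Worst-case positive definite preconditioners were used in \cite{KL} to study convergence rates.

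\begin{theorem}\label{ThmSharp}
Let $\kappa>1$, $\gamma=(\kappa+1)/(2\sqrt\kappa)$, $\tau=(\kappa-1)/(2\sqrt\kappa)$, $k\ge3$ and $0<\eps\le\tau$. There are $A\in\R^{(k+1)\times k}$, $b$, symmetric positive definite $P_j$ with condition number at most $\kappa$, and two runs of Algorithm~\ref{AlgFa} admissible in the model of section~\ref{model}, with the following properties. Both runs satisfy \eqref{angle} and $\eta\ge1/(2\sqrt{k+1})$. Suppose that exact FCGLS, for $b$ and some data with
\[
\|\tilde A-A\|\le\delta\norm A,\qquad\|\tilde P_j-P_j\|\le\delta\norm{P_j},
\]
performs $k$ steps, and that each $z_j$ is a nonzero multiple of $\tilde P_j\tilde s_{j-1}$.
\begin{enumerate}
\item For the first run, $\delta\ge\min\{1,\eps\gamma^{k-2}\}/\sqrt2$.
\item For the second run, which contains a single rounding error, \eqref{main2} with $j=k$ implies $\delta\ge\eps\gamma^{k-2}/(k+1)$.
\end{enumerate}
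\end{theorem}
\begin{proof}
Take \eqref{family} with $\alpha=\beta=1$. Then $\norm A\le2$, $\abs{\rho_j}=j^{-1/2}$ and $\sigma_1\cdots\sigma_k=(k+1)^{-1/2}$, which gives the bound on $\eta$. Put $P_1=P_k=I$ and $\omega_1=e_1$. For $2\le j<k$ define
\begin{gather*}
a_j=(-1)^j\omega_{j-1}/\norm{\omega_{j-1}},\qquad
\omega_j=\omega_{j-1}+(-1)^{j-1}\tau\norm{\omega_{j-1}}e_j,\\
P_j=I+\tau(e_ja_j^T+a_je_j^T)+2\tau^2a_ja_j^T.
\end{gather*}
Since $\gamma^2=1+\tau^2$, the eigenvalues of $P_j$ are $1$ and $\gamma(\gamma\pm\tau)=\gamma\kappa^{\pm1/2}$, and its condition number is $\kappa$. The exact basis consists of $z_1=e_1$, $z_j=e_j+\tau a_j$ and $z_k=e_k$, and it satisfies \eqref{angle}.

Let $\omega=\omega_{k-1}$. Then $\norm\omega=\gamma^{k-2}$, $\omega^Tz_1=1$ and $\omega^Tz_j=0$ for $j>1$. Thus the coefficient of $z_1$ in the expansion of any vector $x$ in the exact basis is $\omega^Tx$.

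(1) Let $P_1e_1$ be computed as $e_1+\eps e_k$, and let the product of $A$ with this vector be computed as $Ae_1$. Both errors are admissible. Let all other operations be exact. Among the vectors $u_j,v_j,z_j$, only $z_1=e_1+\eps e_k$ changes, and \eqref{angle} still holds because $\eps\le\tau$. The span of $z_1,\dots,z_{k-1}$ now contains $a=\omega+\eps\norm\omega^2e_k$, so $a\perp\tilde s_{k-1}$. Further, $\tilde P_k\tilde s_{k-1}$ is parallel to $e_k$ and $\|\tilde P_k-I\|\le\delta$. Hence the sine of the angle between $\tilde s_{k-1}$ and $e_k$ is at most $\delta$. It follows that
\[
\delta\ge\frac{\abs{a^Te_k}}{\norm a}=\frac{\eps\norm\omega}{(1+\eps^2\norm\omega^2)^{1/2}}\ge\frac{\min\{1,\eps\gamma^{k-2}\}}{\sqrt2}.
\]

(2) Let the only nonzero entry of $d_1$ have the relative error $\eps$, and let everything else be exact. This amounts to replacing $z_1$ by $(1+\eps)z_1$ in line 8. Hence $x_k=x+\eps(\omega^Tx)e_1$, where $x$ is the exact least squares solution. Its entries are $(-1)^{j-1}(k+1-j)/(k+1)$. The entries of $\omega$ alternate in the same way and the last one is zero, so $\omega^Tx\ge2\gamma^{k-2}/(k+1)$. We have
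\[
(Ae_1)^T(b-Ax_k)=-2\eps\,\omega^Tx,\qquad(\tilde Ae_1)^T\tilde r_k=0,\qquad\norm{\tilde r_k}\le1.
\]
With \eqref{main2}, this gives $2\eps\,\omega^Tx\le2\delta+\sqrt2\,\delta\le4\delta$.
\end{proof}

Now take $k$ large and then $\eps$ small. We see that $\gamma^{k+1}$ in Theorem~\ref{ThmMain} cannot be replaced by an exponential with a smaller base, whatever polynomial factors in $m,n,k$ and $1/\eta$ are allowed.

\section{Stabilized Fast Flexible LSQR}
\subsection{Derivation of the algorithm}
Three changes remove both $\gamma$ and $\eta$ from the bounds. First, $A$ is applied to an orthonormal basis $Q$ of the search space. This device is familiar from generalized Krylov subspace methods \cite{LRV}; see also \cite{CM}. Second, the short recurrence is written for the gradient of the normalized residual, and its result is projected onto the orthogonal complement of the search space. Third, the rotation is determined from the gradient, through $q_j^Tv_j$, and the same rotation is used in the short recurrence and in the projected problem. The result is Algorithm~\ref{AlgStable}.

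\begin{algorithm}[ht]
\caption{Stabilized Fast Flexible LSQR}\label{AlgStable}
\begin{algorithmic}[1]
\STATE normalize $b=\beta u_1$; \ $v_1=A^Tu_1$, \ $\phi_1=\beta$
\FOR{$j=1,2,\dots$}
\STATE $z_j=P_jv_j$
\STATE orthonormalize $z_j$ against $Q_{j-1}$, giving $q_j$ and the last coefficient $\nu_j$
\STATE orthonormalize $Aq_j$ against $U_j$, giving $u_{j+1}$ and $H_{1j},\dots,H_{j+1,j}$
\STATE $\mu_j=q_j^Tv_j$, \ $R_{jj}=(\mu_j^2+H_{j+1,j}^2)^{1/2}$, \ $(c_j,\sigma_j)=(\mu_j,H_{j+1,j})/R_{jj}$
\STATE $v_{j+1}=(I-Q_jQ_j^T)(\sigma_jv_j-c_jA^Tu_{j+1})$
\STATE for $i=1,\dots,j-1$, apply $\left[\begin{smallmatrix}c_i&\sigma_i\\ \sigma_i&-c_i\end{smallmatrix}\right]$ to entries $i,i+1$ of a copy of $He_j$; its first $j-1$ entries are $R_{1j},\dots,R_{j-1,j}$
\STATE $f_j=c_j\phi_j$, \ $\phi_{j+1}=\sigma_j\phi_j$
\STATE solve $R_jy=(f_1,\dots,f_j)^T$ by back substitution; \ $x_j=Q_jy$
\ENDFOR
\end{algorithmic}
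\end{algorithm}

Both bases are stored as products of Householder reflectors, as in Walker's GMRES \cite{Wal}, whose stability was analyzed in \cite{DGRS}. The normalization in line 1 uses the first reflector of $U$. The projection in line 7 applies the reflectors of $Q_j$, sets the first $j$ entries to zero, and applies the reflectors in reverse order.

A sequence of computed reflectors acts on a vector $a$ like the corresponding sequence of exactly orthogonal reflectors, up to an error $O(\eps\norm a)$ \cite[Lemmas 19.1--19.3]{Hig}. Therefore there are $\bar U$ and $\bar Q$ with exactly orthonormal columns such that:
\begin{itemize}
\item[(H1)] $u_j=\bar u_j+O(\eps)$ and $q_j=\bar q_j+O(\eps)$, and $Q_jy$ is computed as $\bar Q_jy+O(\eps\norm y)$;
\item[(H2)] the coefficients $h$ obtained by orthonormalizing a vector $a$ satisfy $\bar Q_jh=a+O(\eps\norm a)$, and likewise for $\bar U$;
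\item[(H3)] the projection of $a$ in line 7 is computed as $\bar v+O(\eps\norm{\bar v})$, where $\bar v=(I-\bar Q_j\bar Q_j^T)(a+O(\eps\norm a))$.
\end{itemize}
We say that $k$ steps are performed \emph{without breakdown} if $\nu_j\ne0$ and $R_{jj}\ne0$ for $j\le k$, and $\sigma_j\ne0$ for $j<k$. No lower bound on these numbers is required.

\subsection{Equivalence with FCGLS}
\begin{theorem}\label{ThmStable}
There is a polynomial $p$ with the following property. Let $A$ and the $P_j$ be arbitrary, let Algorithm~\ref{AlgStable} perform $k<m$ steps without breakdown, and suppose that $\delta:=p(m,n,k)\,\eps<1$. Then there are $\tilde A$, $\tilde b$ and $\tilde P_j=P_j+S_j$, with $S_j$ symmetric and
\[
\|\tilde A-A\|\le\delta\norm A,\qquad\|\tilde b-b\|\le\delta\norm b,\qquad\norm{S_j}\le\delta\norm{P_j},
\]
for which exact FCGLS performs $k$ steps. For $j=1,\dots,k$ and some scalars $\pi_j\ne0$,
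\begin{gather}
\|z_j-\pi_j\tilde P_j\tilde s_{j-1}\|\le\delta\norm{z_j},\qquad\norm{v_j-\pi_j\tilde s_{j-1}}\le\delta\norm{v_j},\label{stab1}\\
\norm{(b-Ax_j)-\tilde r_j}\le\delta\big(\norm b+\norm A\norm{x_j}\big).\label{stab2}
\end{gather}
\end{theorem}

The errors in \eqref{stab1} are relative to $\norm{v_j}$ and $\norm{z_j}$, even when the gradient is far below $\eps\norm A$. The main step of the proof is a backward sweep that divides each local error between the previous gradient and the matrix.

\begin{proof}
Let $c_j,\sigma_j$ now denote the exact values obtained from the computed $\mu_j$ and $H_{j+1,j}$. The computed values have relative errors $O(\eps)$. Define $t_j,w_j$ by \eqref{tw}, and put $W=[w_1,\dots,w_k]$.

\emph{Local errors.} By (H1) and (H2), $A\bar Q=\bar UH+O(\eps)$. Put
\[
A'=A+(\bar UH-A\bar Q)\bar Q^T,\qquad a_j=A'^T\bar u_j,\qquad\tilde b=\beta\bar u_1.
\]
Then $A'=A+O(\eps)$, $\tilde b=b+O(\eps\norm b)$ and $A'\bar Q=\bar UH$. In particular, $\bar Q_j^Ta_{j+1}=H_{j+1,j}e_j$.

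Let $\bar v_1=v_1$, and for $j>1$ let $\bar v_j$ be given by (H3). Thus $\bar v_j\perp\bar q_1,\dots,\bar q_{j-1}$ and $v_j=\bar v_j+O(\eps\norm{\bar v_j})$. For $j\le k$ we have $\bar v_j\neq0$, because $\nu_j\ne0$. Hence
\[
\lambda_j:=\abs{\sigma_j}\norm{\bar v_j}+\abs{c_j}>0.
\]
Before the projection, line 7 computes $\sigma_j\bar v_j-c_ja_{j+1}+O(\eps\lambda_j)$. Since $c_jH_{j+1,j}=\sigma_j\mu_j$,
\[
\bar Q_j^T(\sigma_j\bar v_j-c_ja_{j+1})=\sigma_j(\bar q_j^T\bar v_j-\mu_j)e_j=O(\eps\lambda_j).
\]
So the projection changes the vector by only $O(\eps\lambda_j)$. For some $\eps_1=O(\eps)$ we obtain
\begin{equation}\label{localstab}
\norm{\bar v_{j+1}-\sigma_j\bar v_j+c_ja_{j+1}}\le\eps_1\lambda_j,\qquad\norm{\bar v_{j+1}}\le(1+\eps_1)\lambda_j.
\end{equation}

\emph{Backward sweep.} Set $\tilde v_{k+1}=\bar v_{k+1}$ and $\psi_{k+1}=0$. For $j=k,\dots,1$ define
\begin{gather*}
\psi_j=(\tilde v_{j+1}-\sigma_j\bar v_j+c_ja_{j+1})/\lambda_j,\\
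\tilde v_j=\bar v_j+\sgn(\sigma_j)\norm{\bar v_j}\psi_j,\qquad\tilde a_{j+1}=a_{j+1}-\sgn(c_j)\psi_j.
\end{gather*}
The definition of $\lambda_j$ gives the exact recurrence
\begin{equation}\label{exactrec}
\tilde v_{j+1}=\sigma_j\tilde v_j-c_j\tilde a_{j+1}.
\end{equation}
By downward induction, $\psi_j$, $\tilde v_j$ and $\tilde a_{j+1}$ are orthogonal to $\bar q_1,\dots,\bar q_{j-1}$. From \eqref{localstab},
\[
\norm{\psi_j}\le\eps_1+(1+\eps_1)\norm{\psi_{j+1}},\qquad\text{so}\qquad\norm{\psi_j}\le(1+\eps_1)^k-1=O(\eps).
\]
Put $\tilde a_1=\tilde v_1$. Then $\tilde a_j=a_j+O(\eps)$ and $\tilde v_j=v_j+O(\eps\norm{v_j})$ for all $j\le k+1$.

\emph{The perturbed problem.} Define
\[
\tilde A=A'+\sum_{j=1}^{k+1}\bar u_j(\tilde a_j-a_j)^T=A+O(\eps).
\]
Then $\tilde A^T\bar u_j=\tilde a_j$, and \eqref{exactrec} gives $\tilde A^T\bar Ut_j=\tilde v_j$. Moreover, $\tilde A\bar Q=\bar U\tilde H$ with $\tilde H_{ij}=\tilde a_i^T\bar q_j=H_{ij}+O(\eps)$. The orthogonality of the $\tilde a_i$ to the earlier $\bar q_j$ makes $\tilde H$ upper Hessenberg. It is compatible, since $t_{j+1}^T\tilde He_j=\tilde v_{j+1}^T\bar q_j=0$. Thus $\tilde H=W\tilde R$ with $\tilde R$ upper triangular, and
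\begin{align*}
\tilde R_{ij}&=w_i^THe_j+O(\eps)=R_{ij}+O(\eps),\qquad i<j,\\
\tilde R_{jj}&=c_j\tilde v_j^T\bar q_j+\sigma_j\tilde H_{j+1,j}=c_j\mu_j+\sigma_jH_{j+1,j}+O(\eps)=R_{jj}+O(\eps).
\end{align*}
Here we used $\tilde v_j=\tilde A^T\bar Ut_j=O(1)$.

If $\tilde R$ is singular, which is possible only for $\eps>0$, add $\zeta\bar UW\bar Q^T$ to $\tilde A$ and redefine $\tilde v_j=\tilde A^T\bar Ut_j$. This keeps $\tilde H$ compatible, replaces $\tilde R$ by $\tilde R+\zeta I$, and leaves $\tilde v_{k+1}$ unchanged. For sufficiently small $\zeta\ne0$ the new $\tilde R$ is nonsingular and the estimates above remain valid, because $v_1,\dots,v_k$ are nonzero.

By (H2), there are vectors $\tilde z_j=z_j+O(\eps\norm{z_j})$ in the range of $\bar Q_j$ with $\bar q_j^T\tilde z_j=\nu_j\ne0$. Hence $\tilde z_1,\dots,\tilde z_j$ span this range. Since $\tilde z_j-P_j\tilde v_j=O(\eps\norm{P_j}\norm{\tilde v_j})$, we can use \eqref{symm} to arrange $\tilde P_j\tilde v_j=\tilde z_j$. Lemma~\ref{LemChar} with $X=\bar Q$ gives
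\begin{equation}\label{exactres}
\tilde r_j=\beta\sigma_1\cdots\sigma_j\,\bar Ut_{j+1},\qquad\tilde s_{j-1}=\beta\sigma_1\cdots\sigma_{j-1}\,\tilde v_j,
\end{equation}
and \eqref{stab1} follows.

\emph{The approximate solution.} Let $f=(f_1,\dots,f_j)^T$. Then $f=\beta W_j^Te_1+O(\eps\norm b)$. Back substitution gives $R_jy=f+O(\eps\norm y)$, and $x_j=\bar Q_jy+O(\eps\norm y)$. In particular, $\norm y\le2\norm{x_j}$. Therefore
\[
Ax_j=\bar UW_j\tilde R_jy+O(\eps\norm{x_j})=\beta\bar UW_jW_j^Te_1+O\big(\eps(\norm b+\norm{x_j})\big).
\]
The first term on the right equals $\tilde b-\tilde r_j$, which proves \eqref{stab2}.
\end{proof}

For $\eps=0$, Theorems~\ref{ThmMain} and~\ref{ThmStable} show that the two algorithms produce the same iterates as long as both run.

\subsection{Backward stability}
Under the angle condition \eqref{angle}, breakdown cannot precede convergence.

\begin{corollary}\label{CorStable}
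Let $m>n$ and $0<\theta\le1/2$. Stop Algorithm~\ref{AlgStable} at the first $l\ge0$ with $\norm{v_{l+1}}\le\theta\norm A$ or $\abs{\phi_{l+1}}\le\theta\norm b$. Suppose that \eqref{angle} holds in every step performed, and that $p(m,n)\eps\gamma<1$ for a suitable polynomial $p$. Then there is no breakdown,
\[
l\le\min\{n,\ 1+8\gamma^2\theta^{-2}\ln(2/\theta)\},
\]
and $x_l$ is an exact least squares solution for a matrix and a right-hand side within the relative distance $\theta+p(m,n)\eps$ of $A$ and $b$.
\end{corollary}
\begin{proof}
In a step $j$ that is performed, $\norm{v_j}>\theta$ and $\phi_j\ne0$, so the earlier sines are nonzero. With the vectors given by (H2) and (H3),
\[
\nu_j\,\bar q_j^T\bar v_j=\tilde z_j^T\bar v_j\ge(\gamma^{-1}-O(\eps))\norm{z_j}\norm{v_j},\qquad\abs{\nu_j}\le(1+O(\eps))\norm{z_j}.
\]
Hence $\nu_j\ne0$ and $\abs{\mu_j}\ge(\gamma^{-1}-O(\eps))\norm{v_j}>0$, and there is no breakdown. Line 7 gives $v_{n+1}=0$, so $l\le n$. For $l\geq1$ we apply Theorem~\ref{ThmStable} with $k=l$. Its proof shows that $R_{jj}\le1+O(\eps)$, whence $\abs{c_j}\ge\theta/(2\gamma)$. Thus
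\[
\theta\norm b<\abs{\phi_l}\le2\norm b\exp\big(-(l-1)\theta^2/(8\gamma^2)\big),
\]
which bounds $l$.

By \eqref{stab2} and the Rigal--Gaches theorem \cite[Theorem 7.1]{Hig}, there are $\check A=A+O(\eps)$ and $\check b=b+O(\eps\norm b)$ with $\check b-\check Ax_l=\tilde r_l$. If the test on $\phi_{l+1}$ is met, \eqref{exactres} gives $\norm{\tilde r_l}\le(\theta+O(\eps))\norm b$, and $x_l$ solves $\check Ax=\check b-\tilde r_l$.

Otherwise we use Stewart's perturbation; see \cite{LSQR}. The unit vector $a=\bar Ut_{l+1}$ satisfies $\check A^Ta=\tilde v_{l+1}+O(\eps)$, so $\|\check A^Ta\|\le\theta+O(\eps)$. The residual of $x_l$ for the data $(I-aa^T)\check A$ and $\check b$ is parallel to $a$. It is therefore orthogonal to the range of this matrix. For $l=0$ the same argument applies with $a=b/\norm b$.
\end{proof}

With $\theta=\eps$, the algorithm is thus a backward stable least squares solver under these assumptions, whatever the rank or conditioning of $A$.

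\subsection{Computational cost}
A step of either algorithm needs one product with each of $A$, $A^T$ and $P_j$. Both store one set of vectors in $\R^m$ and one in $\R^n$. The remaining work in step $j$ is about $4jm+2jn$ operations for Algorithm~\ref{AlgFa}, and at most about $8jm+20jn$ for Algorithm~\ref{AlgStable}. The stabilized variant therefore keeps the storage advantage of FaFLSQR over FLSQR, but gives up its advantage in arithmetic. It still produces a small triangular problem, to which hybrid regularization can be applied.

\section{An example in double precision}
Theorem~\ref{ThmSharp} selects the rounding errors within the model. The next example concerns actual IEEE arithmetic. It covers every implementation that forms the approximation as $Z_jy$, including the hybrid variants in \cite{MH,CG} with any regularization parameter.

\begin{proposition}\label{PropDouble}
Let $A\in\R^{64\times64}$ be lower bidiagonal, with $32$ on the diagonal and $31$ below it, and let $b=e_1$ and $x^*=A^{-1}b$. Let $P_1=I$. For $j\geq2$, let $P_j$ be the identity except for the block $\left[\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right]$ in rows and columns $j-1,j$. The condition numbers of $A$ and $P_j$ are at most $63$ and $34$, respectively. In IEEE double precision, FaFLSQR and FLSQR compute the same basis $Z$ without error. Nevertheless, for every $j\le64$ and every double precision vector $y\in\R^j$, the product $x=Z_jy$, exact or rounded without overflow, satisfies
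\[
\norm{x-x^*}>0.015\norm{x^*}.
\]
\end{proposition}
\begin{proof}
The singular values of $A$ lie in $[1,63]$, and the block has the eigenvalues $3\pm2\sqrt2$. As in \eqref{family}, we get $z_1=e_1$ and $z_i=e_i+2e_{i-1}$. FLSQR obtains its vector $v_i$ by orthonormalizing $A^Te_i$ against $e_1,\dots,e_{i-1}$, so it gives the same basis. All intermediate values are small integers, and no rounding occurs.

In this proof, subscripts on $x^*$, $x$ and $y$ denote entries. Pad $y$ with zeros to length $64$. We have $x^*_i=\frac1{32}(-\frac{31}{32})^{i-1}$. Thus $\norm{x^*}<1/\sqrt{63}$, and $\abs{x_i^*}>2^{-8}$ because $(31/32)^{63}>1/8$.

Suppose that $\norm{x-x^*}\le2^{-9}$. Then $x_i$ has the sign $(-1)^{i-1}$, and $\abs{y_{64}}=\abs{x_{64}}>2^{-9}$. For $i<64$, the entry $x_i$ is $y_i+2y_{i+1}$, possibly rounded, and rounding does not reverse a sign. By downward induction, $y_i$ has the sign $(-1)^{i-1}$ and $\abs{y_i}\ge2\abs{y_{i+1}}$. Hence $\abs{y_1}\ge\abs{y_2}>2^{53}$. Double precision numbers of this size are integers, so $x_1$ is an integer. This contradicts $\abs{x_1-1/32}\le2^{-9}$. The relative error therefore exceeds $\sqrt{63}/512>0.015$.
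\end{proof}

After a zero row is appended to $A$ and $b$, Corollary~\ref{CorStable} applies to this example. Algorithm~\ref{AlgStable} thus solves it with a backward error of order $\eps$ in at most $64$ steps.

\section{Conclusions}
The equivalence of FaFLSQR and FCGLS persists in floating point arithmetic, in the backward sense, while $\eps\gamma^{k+1}\eta^{-4}$ is small. The rate of growth is set by the preconditioners alone and is attained in the rounding error model. The stabilized variant avoids this growth. Barring breakdown, it follows one exact FCGLS run with errors of order $\eps$ for arbitrary preconditioners.

The bound in Theorem~\ref{ThmMain} is a worst case, and we do not claim that the power of $\eta$ is optimal. We have not analyzed the rounding errors of FCGLS itself, and we report no timings. It would be useful to find a cheap test that activates the additional orthogonalization only when it is needed.

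\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{LemDet}]
The nonzero part of the $j$th row of $K^{-1}$ is the first row of the inverse of the trailing block of $K$ of order $i=l-j+1$. This block is a product of two matrices with Frobenius norm $\sqrt i$, plus a matrix whose entries sum to at most $1$ in absolute value. So its singular values sum to at most $i+1$. By the inequality of arithmetic and geometric means, the product of the $i-1$ largest ones is at most $(1+2/(i-1))^{i-1}\le\mathrm e^2$; for $i=1$ this product is empty. The determinant is at least $\gamma^{-i}/2$ in absolute value. The smallest singular value is therefore at least $\gamma^{-i}/(2\mathrm e^2)\geq\gamma^{-i}/15$.
\end{proof}

\begin{proof}[Proof of the bound \eqref{main2}]
Fix $l\le k$ and put $f=(f_1,\dots,f_l)^T$. The Givens QR factorization is columnwise backward stable \cite[section 19.6]{Hig}. This means that there is a matrix $\Omega\in\R^{(k+1)\times l}$ with orthonormal columns such that
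\[
\Omega R_le_j=Ne_j+O(\eps\norm{z_j})\quad(j\le l),\qquad f=\norm b\,\Omega^Te_1+O(\eps\norm b).
\]
By \eqref{loc4} and Lemma~\ref{LemOrth}, the $j$th column of $\Omega R_l-\tilde N_l$ is $O(\eps\gamma^j\eta^{-2}\norm{z_j})$. With $\Xi=(\Omega R_l-\tilde N_l)Y^{(l)}$ we get
\begin{equation}\label{Xi}
\Omega R_l=(I+\Xi)\tilde N_l,\qquad\Xi=O(\eps\gamma^{l+1}\eta^{-3}).
\end{equation}
Thus $R_l^{-1}=Y^{(l)}(I+\Xi)^{-1}\Omega$, and for every $l\le k$,
\begin{equation}\label{Rrows}
\norm{z_j}\norm{e_j^TR_l^{-1}}=O(\gamma^{l-j+1}\eta^{-1}),\qquad j\le l.
\end{equation}

Let $D=[d_1,\dots,d_k]$. The $j$th column of $R$ is $O(\norm{z_j})$, so line 8 of Algorithm~\ref{AlgFa} gives
\[
DR=Z+\Delta,\qquad\Delta e_j=O\Big(\eps\norm{z_j}\big(1+\max_{i<j}\norm{d_i}\big)\Big).
\]
If $\norm{\Delta e_j}\le\norm{z_j}$ for all $j\le i$, then \eqref{Rrows} with $l=i$ yields
\[
d_i=(Z_i+\Delta_i)R_i^{-1}e_i=O(\gamma^i\eta^{-1}),
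\]
with a constant independent of $i$. These bounds and \eqref{small} imply in turn that $\norm{\Delta e_{i+1}}\le\norm{z_{i+1}}$. By induction, $d_j=O(\gamma^j\eta^{-1})$ and $\Delta e_j=O(\eps\gamma^{j-1}\eta^{-1}\norm{z_j})$ for all $j$.

Put $y=R_l^{-1}f$. Its entries satisfy $\abs{y_j}\norm{z_j}=O(\gamma^{l-j+1}\eta^{-1}\norm b)$. Hence
\[
x_l=D_lf+O(\eps\gamma^l\eta^{-1}\norm b)=Z_ly+O(\eps\gamma^l\eta^{-2}\norm b).
\]
By \eqref{Fcols}, $F_ly=O(\eps\gamma^{l+1}\eta^{-3}\norm b)$, and so
\[
Ax_l=\bar U\tilde N_ly+O(\eps\gamma^{l+1}\eta^{-3}\norm b).
\]
Let $\Pi$ be the orthogonal projector onto the range of $\tilde N_l$. From \eqref{Xi} we have $\Omega\Omega^T=\Pi+O(\norm\Xi)$ and
\[
\tilde N_ly=(I+\Xi)^{-1}\Omega f=\norm b\,\Pi e_1+O(\eps\gamma^{l+1}\eta^{-3}\norm b).
\]
Since $\norm b\,\bar U\Pi e_1=b-\tilde r_l$, the bound follows.
\end{proof}

\end{document}
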